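# The Fisher volume of quantum Markov chains and the memory needed to store their output

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the space of identifiable quantum Markov chains is, when measured by the quantum Fisher information of the output. For a $D$-dimensional system and $k$-dimensional noise units, we show that its volume is $(4\pi)^m v$, where $m=(k-1)D^2$ and $v$ is an explicit rational number coming from the invariant theory of matrices. We then show that this number governs the output as a whole. The effective number of chains distinguishable from $n$ output units is asymptotic to $vn^m$. The best worst-case fidelity for storing an unknown output in an $M$-dimensional memory is $\min\{1,M/(vn^m)\}+o(1)$. Both statements cover all primitive chains at once, with no bound on the mixing time. On compact families of positive volume we also find the optimal fidelity for prolonging an unknown output.

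## 1. Introduction

An open quantum system which cannot be probed directly may still be studied through the signal it emits. In discrete time, a system $\mathcal H=\mathbb C^D$ meets a sequence of noise units $\mathcal K=\mathbb C^k$ prepared in a known pure state. One step is described by an isometry $V:\mathcal H\to\mathcal H\otimes\mathcal K$, and the observer receives the stationary state $\rho^{out}_V(n)$ of $n$ outgoing units. Throughout, $D\ge1$ and $k\ge 2$ are fixed, and
$$m:=(k-1)D^2 .$$

Guţă and Kiukas [1] proved that the output of a primitive chain determines $V$ up to a phase and a unitary conjugation. They also computed the quantum Fisher information per time step and established local asymptotic normality. The equivalence classes therefore form a Riemannian manifold $\mathcal P$, of dimension $2m$, whose geometry was developed in [2, 3]. The limit theorems in these works concern shrinking neighbourhoods of a point. Here we ask a global question: *what is the total Fisher volume of $\mathcal P$, and what does it measure?*

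It is not obvious that the volume is finite. For $D\geq 2$ the manifold is not compact, and near its boundary lie dynamical phase transitions, at which the Fisher information per step can diverge [4]. Theorem 1 gives the exact value:
$$
v:=\frac{{\rm Vol}(\mathcal P)}{(4\pi)^m}=\frac{\gamma}{m!},\qquad
\gamma:=\frac{1}{D!\,(2\pi)^{D-1}}\int_{\mathbb R^{D-1}}\prod_{1\le a<b\le D}\frac{(x_a-x_b)^2}{\big(1+(x_a-x_b)^2\big)^k}\,dx_1\cdots dx_{D-1},\tag{1}
$$
where $x_D=0$. The number $v$ is rational. For a qubit emitting qubits, ${\rm Vol}(\mathcal P)=4\pi^4/3$.

Classical statistics suggests what this number should mean. For a regular model with $d$ parameters, $n$ observations resolve about $(n/2\pi)^{d/2}\int\sqrt{\det I}$ distributions, where $I$ is the Fisher matrix, and the logarithm of this number is the cost of universal coding [5, 6]. For hidden Markov chains, the classical counterparts of our outputs, $I$ itself is generally not available in closed form.

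Our second problem is to prove a quantum statement of this kind. We obtain three.

- **Discrimination** (Theorem 4). The effective number of chains distinguishable from $n$ output units is $(v+o(1))n^m$.
- **Prolongation** (Theorem 5). On any compact set of chains of positive volume, the optimal fidelity for converting $\lfloor sn\rfloor$ output units into $n$ units tends to $s^m$, for $0<s<1$.
- **Storage** (Theorem 6). For fixed $0<\epsilon<1$, the least dimension $M$ of a memory which stores the output of every primitive chain with fidelity at least $1-\epsilon$ satisfies
$$\log M=m\log n+\log\frac{{\rm Vol}(\mathcal P)}{(4\pi)^m}+\log(1-\epsilon)+o(1).\tag{2}$$

The difficulty in the first and third statements is uniformity. For every $n$ there are primitive chains whose mixing time far exceeds $n$, and Gaussian approximation says nothing about them. We handle them by counting dimensions. Invariant theory bounds the dimension of the space spanned by all outputs. Local asymptotic normality shows that the rapidly mixing chains fill a subspace whose dimension is given by their Fisher volume. By (1) the two counts agree to leading order, so the remaining chains fit into a subspace of negligible dimension.

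Section 2 fixes notation and describes the Fisher metric, and Section 3 computes the volume. Section 4 defines the three tasks, which are solved in Section 5. Two technical proofs are postponed to Section 6.

We close with the nearest earlier work. Navascués and Vértesi [7], who credit an earlier observation of Werner, bounded the span of the outputs by $O(n^{kD^2-1})$ and related it to polynomial identities of matrices. Its dimension is the Hilbert function of the ring of generic matrices [8]. The study of such functions is classical [9], and we make no claim of novelty for the purely algebraic counting below. An integral like (1), without the numerator, counts the types of a classical Markov chain [10]. Bai, Yang and Chiribella [11] showed that compressing translation invariant matrix product states takes $\Theta(\log n)$ qubits. Formula (2) determines the coefficient, the constant term and the dependence on the error. The constant term was recently found by Hayden, Maloney, Wang and Yang [12] for independent copies of a state of known spectrum, where a transitive symmetry is available. Theorem 5 extends the asymptotic form of Werner's cloning theorem [13], which is the case $D=1$. Cloning of matrix product states is raised as a problem in [14].

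## 2. Quantum Markov chains and their Fisher metric

### 2.1. Output states and transition operators

Let $\mathcal V$ be the compact manifold of isometries $V\varphi=\sum_iK_i\varphi\otimes|i\rangle$. We identify any linear map $\mathcal H\to\mathcal H\otimes\mathcal K$ with its tuple $(K_1,\dots,K_k)\in M_D^k$. For a word $w=(i_1,\dots,i_n)$ put $K_w=K_{i_n}\cdots K_{i_1}$. Define
$$T_{V,V'}(X)=V^*(X\otimes 1)V',\qquad T_V=T_{V,V}.$$
For isometries, these maps are contractions in the operator norm.

An isometry is *primitive* if some power of $T_V$ sends all nonzero positive matrices to positive definite ones. Then $1$ is an algebraically simple eigenvalue of $T_V$, the other eigenvalues have modulus less than one, and the stationary state $\rho_V$ is invertible [15]. The primitive isometries form an open set $\mathcal V^\circ\subset\mathcal V$, on which $\rho_V$ is smooth. The stationary output is
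$$\rho_V^{out}(n)=\sum_{|w|=|w'|=n}{\rm tr}(K_w\rho_VK_{w'}^*)\,|w\rangle\langle w'| .$$

The group $G=U(1)\times PU(D)$ acts by $V\mapsto c(W^*\otimes1)VW$. By [1, Theorem 2], two primitive isometries have the same outputs exactly when they lie in one orbit. The action on $\mathcal V^\circ$ is free [3], and $\mathcal P:=\mathcal V^\circ/G$. We identify subsets of $\mathcal P$, and functions on it, with their invariant lifts to $\mathcal V^\circ$. Compact sets have compact lifts.

The following lemma is a uniform version of [1, Lemma 2] in which only one of the two chains need be primitive.

**Lemma 1.** *On any compact set of pairs $(V,V')\in\mathcal V\times\mathcal V^\circ$ lying in different orbits, $\|T_{V,V'}^n\|=\|T_{V',V}^n\|\le Cq^n$ for some constants $C$ and $q<1$.*

*Proof.* The norms agree because $T_{V',V}(X)=T_{V,V'}(X^*)^*$. Suppose $T_{V,V'}(X)=cX$ with $X\ne0$ and $|c|=1$. Then
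$$T_{V'}(X^*X)-X^*X=V'^*(X^*\otimes1)(1-VV^*)(X\otimes1)V'\ge0 .$$
The left side has mean zero in the faithful state $\rho_{V'}$, so both sides vanish. Hence $X^*X$ is scalar, and we may take $X$ unitary. Moreover $(X\otimes1)V'=VV^*(X\otimes1)V'=cVX$, which puts $V$ and $V'$ in one orbit.

Thus every pair under consideration has spectral radius less than one, and some power of $T_{V,V'}$ has norm below $1/2$. This persists in a neighbourhood of the pair, and finitely many such neighbourhoods cover the set. ∎

### 2.2. The Fisher metric and its volume element

For $V\in\mathcal V^\circ$ let
$$\mathcal T_V=\{B:\mathcal H\to\mathcal H\otimes\mathcal K\ :\ V^*B=0\},\qquad (B,B')={\rm tr}(\rho_VB^*B'),\qquad |B|^2=(B,B).$$
This is a Hilbert space of complex dimension $m$. It is complementary to the orbit in the tangent space of $\mathcal V$. The Fisher information per step of [1, Theorem 3] vanishes along the orbit and equals $4|B|^2$ on $\mathcal T_V$, which defines the Fisher metric on $\mathcal P$ [3]. We put
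$$\mu:=(4\pi)^{-m}\,{\rm Vol},\qquad v:=\mu(\mathcal P).$$

The isometries $V_B=(V+B)(1+B^*B)^{-1/2}$, $B\in\mathcal T_V$, give a chart around $[V]$, of uniform size when $V$ ranges over a compact set. If $dB$ is the Lebesgue measure of $|\cdot|$, then in this chart
$$d\mu=(1+O(|B|))\,\pi^{-m}dB .\tag{3}$$
We need the expansion behind local asymptotic normality [1, 3] in the following form.

**Lemma 2.** *Uniformly for $V$ in a compact subset of $\mathcal V^\circ$ and for small $B,B'\in\mathcal T_V$, we have $T^n_{V_B,V_{B'}}=\lambda^nP+O(q^n)$ with $q<1$. Here $P$ is a rank one idempotent within $O(|B|+|B'|)$ of the map $X\mapsto{\rm tr}(\rho_VX)1$, and $\lambda=\lambda(B,B')$ satisfies $|\lambda|\le1$ and*
$$\log\lambda=(B,B')-\tfrac12|B|^2-\tfrac12|B'|^2+O(|B|^3+|B'|^3).\tag{4}$$
*The spectral radius of $T_{V+B}$ is $1+|B|^2+O(|B|^3)$.*

*Proof.* The decomposition follows by perturbing the simple dominant eigenvalue of $T_V$. Let $\ell$ be the perturbed left eigenvector, normalised by $\ell(1)=1$. Then $\ell={\rm tr}(\rho_V\,\cdot)+O(|B|+|B'|)$ and $\lambda=\ell(V_B^*V_{B'})$. Since $V^*B=V^*B'=0$,
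$$V_B^*V_{B'}=1+B^*B'-\tfrac12B^*B-\tfrac12B'^*B'+O(|B|^4+|B'|^4),$$
and (4) follows. The last claim follows in the same way from $T_{V+B}(1)=1+B^*B$. ∎

The next formula is not needed later, but it shows where a divergence could occur. For finite chains with site dependent tensors, a related density was found in [16].

**Proposition 1.** *Up to a constant factor, $\mu$ is the image of the measure*
$$\frac{(\det\rho_V)^{(k-1)D}}{\prod_{j=2}^{D^2}(1-\lambda_j)}\;dV,$$
*where $dV$ is the Haar measure on $\mathcal V$ and $\lambda_2,\dots,\lambda_{D^2}$ are the eigenvalues of $T_V$ other than $1$.*

*Proof.* The Haar measure is proportional to the volume of the Hilbert–Schmidt metric. In this metric the tangent space is the orthogonal sum of $\{iVA:A=A^*\}$ and $\mathcal T_V$. The orbit direction $i(\theta V+(H\otimes1)V-VH)$, with $H$ Hermitian and traceless, has $A=\theta1+T_V(H)-H$. The map $(\theta,H)\mapsto A$ has determinant proportional to $\prod_{j\ge2}(1-\lambda_j)$. So the image of $dV$ has this density at $[V]$, relative to the Hilbert–Schmidt measure on $\mathcal T_V$. The measure $dB$ has density $(\det\rho_V)^{(k-1)D}$, the real Jacobian of $B\mapsto B\rho_V^{1/2}$. ∎

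For $D\ge2$ the density is unbounded. To see this, take $K_i=k^{-1/2}U_i$ with generic unitaries $U_i$ tending to $1$.

## 3. The volume of the space of equivalence classes

We compute $v$ by comparing the Fisher metric with the Fubini–Study metric of a projective variety. That the metric of uniform matrix product states is Kähler is known from [17]. What we need in addition is that the two Kähler potentials differ by a bounded function.

Let $\mathcal I_n$ be the space of homogeneous polynomials of degree $n$ on $M_D^k$ which are invariant under simultaneous conjugation by $GL_D$. Let $\mathcal I_n'$ be the space of homogeneous polynomial maps $M_D^k\to M_D$ of degree $n$ which commute with conjugation.

**Lemma 3.** *With $\gamma$ as in (1), $\dim\mathcal I_n\sim\gamma n^m/m!$ and $\dim\mathcal I'_n\sim D^2\gamma n^m/m!$.*

The proof is in Section 6.1. The link between invariants and outputs is provided by the *ring vectors*
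$$\Phi_V(n)=\sum_{|w|=n}{\rm tr}(K_w)|w\rangle,\qquad\text{for which}\qquad\langle\Phi_V(n)|\Phi_{V'}(n)\rangle={\rm Tr}\,T_{V,V'}^n .\tag{5}$$
Here ${\rm Tr}$ is the trace of a linear map on $M_D$. The components of $\Phi_V(n)$ belong to $\mathcal I_n$.

The graded ring $\bigoplus_n\mathcal I_n$ is finitely generated. We can therefore fix $d$ such that $\mathcal I_d$ generates $\bigoplus_j\mathcal I_{jd}$. Let $p=(p_0,\dots,p_N)$ be a basis of $\mathcal I_d$, and let $\mathcal X\subset\mathbb P^N$ be the Zariski closure of $\{[p(K)]:p(K)\ne0\}$. This is an irreducible variety with homogeneous coordinate ring $\bigoplus_j\mathcal I_{jd}$.

**Lemma 4.**

*(i) The map $p$ has no zero on $\mathcal V$.*

*(ii) The map $\iota:\mathcal P\to\mathcal X$, $[V]\mapsto[p(V)]$, is injective.*

*(iii) There is a nonempty smooth Zariski open set $\mathcal Y\subset\mathcal X$ such that $\iota^{-1}(\mathcal Y)$ has $\mu$-null complement and $\iota:\iota^{-1}(\mathcal Y)\to\mathcal Y$ is a diffeomorphism.*

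*Proof.* The components of $\Phi_V(jd)$ are homogeneous polynomials of degree $j$ in $p(V)$.

(i) If $p(V)=0$, then (5) gives ${\rm Tr}\,T_V^{jd}=0$ for all $j\ge1$. Then $T_V$ is nilpotent, contradicting $T_V(1)=1$.

(ii) If $[p(V)]=[p(V')]$, the vectors $\Phi_V(jd)$ and $\Phi_{V'}(jd)$ are proportional. Their norms tend to one by (5), so $|{\rm Tr}\,T^{jd}_{V,V'}|\to1$. Lemma 1 gives $[V]=[V']$.

(iii) Let $\mathcal M\subset M_D^k$ be the set of tuples whose products of some fixed length span $M_D$. It is Zariski open, and invariant under rescaling and conjugation. It is nonempty, as one sees by taking $K_1$ diagonal with distinct positive entries and $K_2$ with all entries equal to one. By [18], $\mathcal M\cap\mathcal V=\mathcal V^\circ$.

For $K\in\mathcal M$ let $r(K)$ be the spectral radius of $T_K$. The Perron–Frobenius theorem [15] gives a unique $S>0$ with ${\rm tr}\,S=D$ and $T_K(S)=r(K)S$. The matrices $r(K)^{-1/2}S^{1/2}K_iS^{-1/2}$ form a primitive isometry, whose class we denote by $\kappa(K)$. Its transition operator is similar to $T_K/r(K)$. Hence $r(K)$ is a simple eigenvalue, and $r$ and $\kappa$ are smooth.

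We have $\iota(\kappa(K))=[p(K)]$, so by (ii) the map $\kappa$ is invariant under rescaling and conjugation. On $\mathcal V^\circ$ it is the quotient map. It is therefore a submersion at the points of $\mathcal V^\circ$, and by invariance on all of $\mathcal M$.

By Chevalley's theorem and generic smoothness [19, III.10.7], the dominant morphism $[p]:\mathcal M\to\mathcal X$ is a surjective submersion over some nonempty smooth Zariski open set $\mathcal Y$. Over $\mathcal Y$, the map $\iota$ is then a bijective submersion, hence a diffeomorphism. The preimage under $\kappa$ of $\mathcal P\setminus\iota^{-1}(\mathcal Y)$ is a proper algebraic subset of $\mathcal M$, and so is null. Since $\kappa$ is a surjective submersion, $\mathcal P\setminus\iota^{-1}(\mathcal Y)$ is null too. ∎

We use one standard fact from pluripotential theory [20, 21]. Write $dd^c=\frac i{2\pi}\partial\bar\partial$.

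> **(BT)** Let $\omega_0$ be a smooth closed semipositive $(1,1)$-form on a connected compact Kähler manifold of dimension $m$, and let $\mathcal Y$ be the complement of a proper analytic subset. If $u$ is smooth and bounded on $\mathcal Y$ and $\omega_0+dd^cu\ge0$ there, then $\int_{\mathcal Y}(\omega_0+dd^cu)^m=\int\omega_0^m$.

Indeed, $u$ extends to a bounded $\omega_0$-plurisubharmonic function. The Bedford–Taylor Monge–Ampère measure of such a function has total mass $\int\omega_0^m$ and does not charge proper analytic subsets.

**Theorem 1.** *The Fisher volume of $\mathcal P$ is finite, and*
$$v=\frac{{\rm Vol}(\mathcal P)}{(4\pi)^m}=\frac{\deg\mathcal X}{d^m\,m!}=\lim_{n\to\infty}\frac{\dim\mathcal I_n}{n^m}=\frac\gamma{m!}.$$

*Proof.* The function $u(K)=\log r(K)-d^{-1}\log\|p(K)\|^2$ on $\mathcal M$ is invariant under rescaling and conjugation. It defines a smooth function on $\mathcal P$, and hence on $\mathcal Y$. On isometries $r=1$, so $u=-d^{-1}\log\|p(V)\|^2$. By Lemma 4(i) and the compactness of $\mathcal V$, the function $u$ is bounded.

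Let $\omega_{FS}=dd^c\log\|z\|^2$ on $\mathbb P^N$, and put $\omega=d^{-1}\omega_{FS}+dd^cu$ on $\mathcal Y$. Fix $V$ with $\iota[V]\in\mathcal Y$. The holomorphic map $B\mapsto[p(V+B)]$ on $\mathcal T_V$ has the same differential at $0$ as $B\mapsto\iota[V_B]$, so it is a holomorphic chart near $0$. In this chart $\omega=dd^c\log r(V+B)$. By Lemma 2, this form equals $dd^c|B|^2$ at $B=0$. Thus $\omega$ is positive, and $\omega^m/m!=\pi^{-m}dB$ at that point. Comparing with (3) and using Lemma 4(iii), we get
$$m!\,v=\int_{\mathcal Y}\omega^m .$$

Take a projective resolution of singularities of $\mathcal X$ which is an isomorphism over $\mathcal Y$, and apply (BT) with $\omega_0$ the pullback of $d^{-1}\omega_{FS}$. This gives $\int_{\mathcal Y}\omega^m=d^{-m}\deg\mathcal X$. Finally, the Hilbert function of $\mathcal X$ satisfies $\dim\mathcal I_{jd}\sim(\deg\mathcal X)j^m/m!$. By Lemma 3, $\deg\mathcal X=\gamma d^m$. ∎

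**Remark 1.** For $D=1$ we have $\gamma=1$. For $D=2$ the integral is a beta function, and a Catalan number appears:
$$\gamma=\frac1{4\pi}\,\frac{\Gamma(\frac32)\Gamma(k-\frac32)}{\Gamma(k)}=\frac{1}{2^{2k-1}}\cdot\frac1{k-1}\binom{2k-4}{k-2}.$$
For $D=3$ and $k=2$, use the Fourier transform $\frac\pi2(1-|\xi|)e^{-|\xi|}$ of $x^2/(1+x^2)^2$. The integral in (1) is then $\pi^2/54$, so $\gamma=1/1296$.

## 4. Intermezzo on the size of a quantum statistical model

### 4.1. Three operational quantities

We use the squared fidelity $F(\tau,\rho)=\|\sqrt\tau\sqrt\rho\|_1^2$. It does not decrease under channels, it is concave in each argument, and it is continuous in trace norm uniformly in the dimension [22]. If $\Pi$ is the support projection of $\rho$, monotonicity gives $F(\tau,\rho)\le{\rm tr}(\tau\Pi)$.

**Definition 1.** Let $\Omega\subset\mathcal P$ be closed and nonempty.

(a) The *effective number of distinguishable chains* in $\Omega$ is
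$$Z_n(\Omega)=\sup\sum_{j}{\rm tr}\big(M_j\,\rho^{out}_{V_j}(n)\big),$$
where the supremum is over finite lists $(V_j)$ in $\Omega$ and measurements $(M_j)$.

(b) For $0<s<1$, the *prolongation fidelity* is
$$F^{pr}_n(s,\Omega)=\sup_{\Lambda}\ \inf_{V\in\Omega}F\big(\Lambda(\rho_V^{out}(\lfloor sn\rfloor)),\rho_V^{out}(n)\big),$$
where $\Lambda$ ranges over channels.

(c) The *storage fidelity* is
$$F_n^{st}(M)=\sup_{\mathcal E,\mathcal D}\ \inf_{V\in\mathcal P}F\big(\mathcal D\mathcal E(\rho_V^{out}(n)),\rho_V^{out}(n)\big),$$
where $\mathcal E$ is a channel from $\mathcal K^{\otimes n}$ to $\mathbb C^M$ and $\mathcal D$ is a channel back. Any classical record counts as part of the memory.

Thus $Z_n(\Omega)$ is the least constant such that, among any $L$ equally likely chains in $\Omega$, the true one is identified with probability at most $Z_n(\Omega)/L$. The duality theorem for state discrimination [23], extended from finite lists by compactness, gives
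$$Z_n(\Omega)=\min\{{\rm tr}\,\sigma:\ \sigma\ge\rho_V^{out}(n)\text{ for all }V\in\Omega\}.\tag{6}$$

When $D=1$ the outputs are product states $\psi^{\otimes n}$, and problems of this kind are solved by symmetry. Schur's lemma makes the average of $|\psi\rangle\langle\psi|^{\otimes n}$ proportional to the projection onto the symmetric subspace. For $D\ge2$ no such symmetry is available, and Theorem 3 below takes the place of this identity.

### 4.2. Approximate eigenvectors and approximate channels

For operators depending on $n$ and on a parameter, we write $Y\approx Y'$ if the Hilbert–Schmidt norm $\|Y-Y'\|_2$ tends to zero as $n\to\infty$, uniformly over the stated range of the parameter.

**Lemma 5.** *Let $\|Y\|_2$ be uniformly bounded. Let the operators $H$ and $A_1,\dots,A_l$ depend on $n$ only, with $l$ fixed.*

*(i) Suppose $H\geq 0$ and $HY\approx tY$, where $t\geq0$ may depend on the parameter. Then $\chi(H)Y\approx\chi(t)Y$ for every uniformly continuous function $\chi$ on $[0,\infty)$.*

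*(ii) Suppose the $A_j$ are uniformly bounded and $\sum_jA_j^*A_jY\approx Y$. Then there are channels $\Lambda_n$ such that $\|\Lambda_n(YY^*)-\sum_jA_jYY^*A_j^*\|_1\to0$ uniformly.*

*Proof.* (i) For each $\eta>0$ there is a $C_\eta$ with $|\chi(x)-\chi(t)|\le\eta+C_\eta|x-t|$ for all $x,t$. The spectral theorem gives
$$\|(\chi(H)-\chi(t))Y\|_2\le\eta\|Y\|_2+C_\eta\|(H-t)Y\|_2 .$$

(ii) Put $H=\sum_jA_j^*A_j$ and $R=\max(H,1)^{-1/2}$. Then $RHR\le1$, so for any fixed state $\tau_0$ the map
$$\Lambda_n(\tau)=\sum_jA_jR\tau RA_j^*+{\rm tr}[(1-RHR)\tau]\,\tau_0$$
is a channel. By (i), $RY\approx Y$ and $(1-RHR)Y\approx0$. ∎

## 5. Discrimination, prolongation and storage of the output

### 5.1. Three families of vectors attached to a chain

Give $M_D$ the Hilbert–Schmidt inner product. For $V\in\mathcal V^\circ$ define $J_V:M_D\to\mathcal K^{\otimes n}$ and $\beta_V:M_D\to M_D$ by
$$J_VX=\sum_{|w|=n}{\rm tr}(X\rho_V^{-1/2}K_w)|w\rangle,\qquad\beta_VX=\rho_VX\rho_V .$$
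Then $0<\beta_V\le1$ and ${\rm Tr}\,\beta_V=1$. With $\Psi_V:=J_V\beta_V^{1/2}$, we have
$$\Psi_VX=\sum_{|w|=n}{\rm tr}(\rho_V^{1/2}XK_w)|w\rangle,\qquad\rho_V^{out}(n)=\Psi_V\Psi_V^*=J_V\beta_VJ_V^* .$$

Fix $0<s<1$ and put $n'=\lfloor sn\rfloor$. By a *family* $E_V$ we mean one of
$$J_V,\qquad\Phi_V=\Phi_V(n),\qquad\Theta_V=\Phi_V(n')\otimes\Phi_V(n-n'),$$
where vectors are regarded as maps from $\mathbb C$. Under the action of $(c,W)\in G$, both $\Phi_V$ and $\Theta_V$ are multiplied by $c^n$, while $J_VX$ becomes $c^nJ_V(WXW^*)$.

A *symbol* from $E$ to $E'$ is a continuous, compactly supported function $a$ on $\mathcal V^\circ$, with values in the linear maps from the domain of $E$ to that of $E'$, such that $E'_Va(V)E_V^*$ depends only on $[V]$. Following the pattern of Berezin–Toeplitz quantisation [24], we set
$${\rm Op}_n(a)=n^m\int_{\mathcal P}E'_V\,a(V)\,E_V^*\,d\mu .$$
A *cutoff* is a continuous, compactly supported function $f:\mathcal P\to[0,1]$. For a cutoff we write
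$$H_n(f)=n^m\int f\,J_VJ_V^*\,d\mu .$$

### 5.2. Main results

The analytic input is the following reproducing property, proved in Section 6.2.

**Theorem 2.** *Let $a$ be a symbol from $E$ to $E'$.*

*(i) The operator norms $\|{\rm Op}_n(a)\|$ are bounded in $n$.*

*(ii) On compact subsets of $\mathcal V^\circ$, we have $E_V^*E_V\approx1$ and ${\rm Op}_n(a)E_V\approx E'_Va(V)$.*

*(iii) If $E=E'=J$, then ${\rm Op}_n(a)\Psi_V\approx J_Va(V)\beta_V^{1/2}$ on the whole of $\mathcal V^\circ$. In particular, $H_n(f)\Psi_V\approx f(V)\Psi_V$ there.*

#### 5.2.1. An asymptotic resolution of the identity

Let $\mathcal S_n\subset\mathcal K^{\otimes n}$ be the span of the supports of all the states $\rho_V^{out}(n)$, and let $\Pi_n$ be its projection. The ranges of $J_V$ and $H_n(f)$ lie in $\mathcal S_n$. The next theorem is where the exact value of the volume enters. The device of playing a local estimate against a global dimension count is familiar from Bergman kernel asymptotics [25].

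**Theorem 3.** *We have $\dim\mathcal S_n\sim D^2vn^m$. For every cutoff $f$,*
$$\lim_{n\to\infty}n^{-m}\|\Pi_n-H_n(f)\|_2^2=D^2\int(1-f)^2d\mu .\tag{7}$$

*Proof.* The linear map $(c_w)\mapsto\sum_wc_wK_w$ takes values in $\mathcal I'_n$. If $(c_w)$ lies in its kernel, then $\sum_w\bar c_w|w\rangle$ is orthogonal to $\mathcal S_n$. Hence, by Lemma 3 and Theorem 1,
$$\dim\mathcal S_n\le\dim\mathcal I'_n=(D^2v+o(1))n^m .\tag{8}$$
By Theorem 2(ii),
$$n^{-m}\,{\rm tr}\,H_n(f)\to D^2\!\int f\,d\mu,\qquad n^{-m}\,{\rm tr}\,H_n(f)^2=\int f\,{\rm Tr}\big(J_V^*H_n(f)J_V\big)\,d\mu\to D^2\!\int f^2d\mu .$$
Expanding the square, we obtain
$$0\le n^{-m}\|\Pi_n-H_n(f)\|_2^2=\big(n^{-m}\dim\mathcal S_n-D^2v\big)+D^2\!\int(1-f)^2d\mu+o(1).$$
Since $\mu$ is finite, the last integral can be made arbitrarily small by the choice of $f$. Together with (8), this shows that the bracket tends to zero. Both claims follow. ∎

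All our impossibility bounds come from one inequality.

**Lemma 6.** *Let $\Omega\subset\mathcal P$ be closed. For each $n$, let $\tau_V$, $[V]\in\Omega$, be a continuous family of states on $\mathcal K^{\otimes n}$, all dominated by one operator $\sigma_n$. Then*
$$\int_\Omega F(\tau_V,\rho_V^{out}(n))\,d\mu\le n^{-m}\,{\rm tr}\,\sigma_n+o(1).$$

*Proof.* Fix a cutoff $f$ and put $R=\max(H_n(f),1)^{-1/2}$. On ${\rm supp}f$ we have $RJ_V\approx J_V$, by Theorem 2(ii) and Lemma 5(i). For large $n$, the support projection of $\rho_V^{out}(n)$ is $J_V(J_V^*J_V)^{-1}J_V^*\approx RJ_VJ_V^*R$. Hence, uniformly on $\Omega\cap{\rm supp}f$,
$$F(\tau_V,\rho^{out}_V(n))\le{\rm tr}(\tau_VRJ_VJ_V^*R)+o(1)\le{\rm tr}(\sigma_nRJ_VJ_V^*R)+o(1).$$
Integrating against $f\,d\mu$ and using $RH_n(f)R\le1$ gives $\int_\Omega fF\,d\mu\le n^{-m}{\rm tr}\,\sigma_n+o(1)$. The remainder is at most $\int(1-f)\,d\mu$, which can be made arbitrarily small. ∎

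#### 5.2.2. The number of distinguishable chains

**Theorem 4.** *For every closed nonempty $\Omega\subset\mathcal P$, we have $n^{-m}Z_n(\Omega)\to\mu(\Omega)$. In particular, $Z_n(\mathcal P)\sim vn^m$.*

*Proof.* The lower bound follows from (6) and Lemma 6, with $\tau_V=\rho_V^{out}(n)$.

For the upper bound, fix $\epsilon>0$ and a cutoff $f$. Choose a continuous $g:\mathcal P\to[0,1]$ with $g=1$ on $\Omega$ and $\int g\,d\mu\le\mu(\Omega)+\epsilon$. On $\mathcal S_n$ define
$$\sigma={\rm Op}_n(fg\beta)+|\Pi_n-H_n(f)|+\epsilon\Pi_n .$$
The first term is the mixture $n^m\int fg\,\rho_V^{out}(n)\,d\mu$. By Theorem 2(iii) and Lemma 5(i), uniformly on $\Omega$,
$$\sigma\Psi_V\approx\Psi_Vb_V,\qquad b_V:=f(V)\beta_V+1-f(V)+\epsilon\ \ge\ \beta_V+\epsilon .$$
Both $\sigma$ and $b_V$ are bounded below by $\epsilon$, so $\sigma^{-1}\Psi_V\approx\Psi_Vb_V^{-1}$. Therefore
$$\Psi_V^*\sigma^{-1}\Psi_V\approx\Psi_V^*\Psi_V\,b_V^{-1}.$$
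On ${\rm supp}f$ we have $\Psi_V^*\Psi_V\approx\beta_V$ and $\|\beta_Vb_V^{-1}\|\le(1+\epsilon)^{-1}$. Off ${\rm supp}f$ we have $b_V=1+\epsilon$ and $\|\Psi_V^*\Psi_V\|\le1$. So for large $n$, $\|\Psi_V^*\sigma^{-1}\Psi_V\|\le1$ for all $V\in\Omega$. This says that $\rho_V^{out}(n)=\Psi_V\Psi_V^*\le\sigma$.

By Theorem 3 and the Cauchy–Schwarz inequality,
$$\limsup_{n\to\infty} n^{-m}{\rm tr}\,\sigma\le\mu(\Omega)+\epsilon+D^2\Big(v\!\int(1-f)^2d\mu\Big)^{1/2}+\epsilon D^2v .$$
Let $f\uparrow1$ and $\epsilon\downarrow0$, and use (6). ∎

#### 5.2.3. Closing the ring and prolonging the output

Several descriptions of the output are shown in [1] to have the same local limit. The first part of the next theorem is an equivalence in the same strong sense, over a parameter set which does not shrink.

**Theorem 5.** *Let $\Omega\subset\mathcal P$ be compact.*

*(i) For $E=\Phi$ and for $E=\Theta$, there are channels $\mathcal C_n^E$ and $\mathcal O_n^E$ such that, uniformly on $\Omega$,*
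$$\|\mathcal C_n^E(\rho_V^{out}(n))-E_VE_V^*\|_1\to0,\qquad\|\mathcal O_n^E(E_VE_V^*)-\rho_V^{out}(n)\|_1\to0 .$$

*(ii) If $\mu(\Omega)>0$, then $F_n^{pr}(s,\Omega)\to s^m$.*

*Proof.* (i) Cover $\Omega$ by finitely many open sets which admit sections into $\mathcal V^\circ$. Choose subordinate cutoffs whose squares sum to one on $\Omega$. On each section, multiply the cutoff by each matrix unit, and extend along orbits by the rule $X\mapsto W^*XW$. This gives finitely many continuous, compactly supported functions $X_j:\mathcal V^\circ\to M_D$ with $\sum_j|X_j\rangle\langle X_j|=1$ on $\Omega$. The vectors $J_VX_j$ and $J_V\beta_V^{1/2}X_j$ transform by the phase $c^n$, as does $E_V$.

It follows that $\langle X_j|$ is a symbol from $J$ to $E$. Put $A_j={\rm Op}_n(\langle X_j|)$. By Theorem 2, the $A_j$ are uniformly bounded, and on $\Omega$
$$A_j\Psi_V\approx E_V\langle X_j|\beta_V^{1/2},\qquad A_j^*E_V\approx J_VX_j .$$
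Therefore $\sum_jA_j^*A_j\Psi_V\approx\Psi_V$. Up to a vanishing trace norm error,
$$\sum_jA_j\Psi_V\Psi_V^*A_j^*=\sum_j\langle X_j|\beta_VX_j\rangle\,E_VE_V^*=E_VE_V^* .$$
Lemma 5(ii) now provides $\mathcal C_n^E$.

For the other direction put $A_j'={\rm Op}_n(|\beta^{1/2}X_j\rangle)$, using symbols from $E$ to $J$. Then $A_j'E_V\approx\Psi_VX_j$ and $\sum_jA_j'^*A_j'E_V\approx({\rm Tr}\,\beta_V)E_V=E_V$. Since $\sum_j\Psi_V|X_j\rangle\langle X_j|\Psi_V^*=\rho^{out}_V(n)$, Lemma 5(ii) provides $\mathcal O_n^E$.

(ii) By Theorem 4, the states $\rho_V^{out}(n')$, $V\in\Omega$, are dominated by an operator $\sigma$ of trace $(s^m\mu(\Omega)+o(1))n^m$. For any channel $\Lambda$, their images are dominated by $\Lambda(\sigma)$, which has the same trace. Lemma 6 then bounds the average fidelity over $\Omega$, and hence the worst fidelity, by $s^m+o(1)$.

To attain this value we use the transpose channel [26] of a partial trace, which plays the role of Werner's cloner. Take a cutoff $g$ equal to one on $\Omega$. Let $\Sigma=n^m\int g\,\Theta_V\Theta_V^*\,d\mu$, and let $\Sigma'$ be its partial trace over the second ring. On ${\rm supp}\,g$, the norm $\|\Phi_V(n-n')\|$ is exponentially close to one. Theorem 2, at lengths $n$ and $n'$, therefore gives on $\Omega$
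$$\Sigma\,\Theta_V\approx\Theta_V,\qquad\Sigma'\,\Phi_V(n')\approx s^{-m}\Phi_V(n').$$
Put $R=\max(\Sigma',1)^{-1/2}$ and fix a state $\tau_0$. Then
$$\mathcal A(\tau)=\Sigma^{1/2}(R\tau R\otimes1)\Sigma^{1/2}+{\rm tr}[(1-R\Sigma'R)\tau]\,\tau_0$$
is a channel. By Lemma 5(i), $\Sigma^{1/2}\Theta_V\approx\Theta_V$ and $R\Phi_V(n')\approx s^{m/2}\Phi_V(n')$. Hence
$$\langle\Theta_V|\,\mathcal A\big(\Phi_V(n')\Phi_V(n')^*\big)\,|\Theta_V\rangle\ge s^m-o(1)$$
uniformly on $\Omega$. By (i) and the monotonicity and continuity of $F$, the channel
$$\Lambda_n=\mathcal O_n^\Theta\circ\mathcal A\circ\mathcal C_{n'}^\Phi$$
has fidelity at least $s^m-o(1)$ uniformly on $\Omega$. ∎

#### 5.2.4. The trade-off between memory and fidelity

**Theorem 6.** *If $M_n/(vn^m)\to t\in[0,\infty]$, then $F_n^{st}(M_n)\to\min\{1,t\}$.*

Since $F_n^{st}$ is nondecreasing in $M$, this implies (2).

*Proof.* Every memory state is dominated by the identity. So every decoded state is dominated by $\mathcal D(1)$, which has trace $M_n$. Lemma 6 gives $vF_n^{st}(M_n)\le n^{-m}M_n+o(1)$, which is the upper bound.

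For the lower bound let $t>0$, and choose $s\in(0,1)$ and $\epsilon>0$ with $s^mv+4D^2\epsilon<tv$. Choose a nonzero cutoff $f$ with $\int(1-f)^2d\mu<\epsilon$, and a cutoff $h$ equal to one on ${\rm supp}f$. We use the channels of Theorem 5 for $\Omega={\rm supp}\,h$. The idea of decoding by cloning comes from the case of independent copies [27].

*A small subspace for the chains near the boundary.* Let $Q$ be the spectral projection of $H_n(f)|_{\mathcal S_n}$ for the interval $[0,\frac12]$. By (7), for large $n$,
$${\rm rank}\,Q\le4\|\Pi_n-H_n(f)\|_2^2\le4D^2\epsilon n^m .$$
If $h(V)<1$, then $f(V)=0$. Uniformly over such $V$, Theorem 2(iii) gives
$$\|(1-Q)\Psi_V\|_2\le2\|H_n(f)\Psi_V\|_2\to0 .\tag{9}$$

*A gentle measurement.* Consider the instrument with Kraus operators $\Gamma_1=\min(H_n(h),1)^{1/2}$ and $\Gamma_0=(1-\Gamma_1^2)^{1/2}$. By Theorem 2(iii), Lemma 5(i) and (9), on the whole of $\mathcal V^\circ$,
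$$\Gamma_1\Psi_V\approx\sqrt{h(V)}\,\Psi_V,\qquad Q\Gamma_0\Psi_V\approx\Gamma_0\Psi_V\approx\sqrt{1-h(V)}\,\Psi_V .\tag{10}$$

*The code.* Let $\mathcal R$ be the span of all ring vectors of length $n'$. Their components lie in $\mathcal I_{n'}$, so $\dim\mathcal R\le\dim\mathcal I_{n'}=(s^mv+o(1))n^m$. The memory is ${\rm ran}\,Q\oplus\mathcal R$, which has dimension at most $M_n$ for large $n$.

The encoder applies the instrument. On outcome $0$ it projects onto ${\rm ran}\,Q$. On outcome $1$ it discards the last $n-n'$ units, applies $\mathcal C^\Phi_{n'}$, and projects onto $\mathcal R$. If a projection fails, it stores a fixed state. The decoder measures which summand is occupied. It returns a state in ${\rm ran}\,Q$ unchanged, and applies $\Lambda_n\circ\mathcal O^\Phi_{n'}$ to a state in $\mathcal R$.

By (10) and Theorem 5(i), the decoded state is within $o(1)$ in trace norm of
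$$(1-h(V))\,\rho_V^{out}(n)+h(V)\,\Lambda_n\big(\rho_V^{out}(n')\big),$$
uniformly on $\mathcal V^\circ$. By concavity, its fidelity with $\rho^{out}_V(n)$ is at least $1-h(V)+h(V)s^m-o(1)\ge s^m-o(1)$. Finally, $s^m$ can be taken arbitrarily close to $\min\{1,t\}$. ∎

### 5.3. A qubit emitting qubits

For $D=k=2$ we have $m=4$ and $\gamma=1/8$. Hence
$$v=\frac1{192},\qquad{\rm Vol}(\mathcal P)=\frac{4\pi^4}3 .$$
Theorem 3 gives $\dim\mathcal S_n\sim n^4/48$. This agrees with the exact formula $\dim\mathcal S_n=(n^4+4n^3+2n^2+44n+48)/48$ for even $n$ [8, Example 3.4].

By Theorem 6, a memory of dimension $\lceil n^4/192\rceil$ already achieves fidelity tending to one. In general, allowing a vanishing error saves $2\log_2D+o(1)$ qubits over storing the whole span, and no more.

## 6. Proofs

### 6.1. Proof of Lemma 3

Invariance under $GL_D$ is equivalent to invariance under $U(D)$. Molien's formula and Weyl's integration formula give, for $0<t<1$,
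$$\sum_n\dim\mathcal I_n\,t^n=\int_{U(D)}\frac{dW}{\det(1-t\,{\rm Ad}_W)^k}=\frac{(1-t)^{-kD}}{D!\,(2\pi)^{D-1}}\int_{[-\pi,\pi]^{D-1}}\prod_{a<b}\frac{\delta_{ab}^2}{\big((1-t)^2+t\delta_{ab}^2\big)^k}\,d\theta .$$
Here $\delta_{ab}=|e^{i\theta_a}-e^{i\theta_b}|$, and we have used rotation invariance to set $\theta_D=0$.

Substitute $\theta=(1-t)x$ and put $y_{ab}=\delta_{ab}/(1-t)$. The powers of $1-t$ combine to $(1-t)^{-m-1}$, and the integrand becomes
$$\prod_{a<b}\frac{y_{ab}^2}{(1+ty_{ab}^2)^k}.$$
As $t\uparrow1$, we have $y_{ab}\to|x_a-x_b|$. For $t\ge\frac12$ and $k\ge2$, each factor is at most $2/(1+y_{ab}^2/2)\le2$. On the domain of integration $y_{aD}\ge2|x_a|/\pi$. So the integrand is dominated by $C\prod_{a<D}(1+x_a^2)^{-1}$, and
$$\sum_n\dim\mathcal I_n\,t^n\sim\gamma\,(1-t)^{-m-1},\qquad0<\gamma<\infty .$$

For $\mathcal I'_n$ the integrand carries the additional factor $|{\rm tr}\,W|^2$. This is bounded by $D^2$ and tends to $D^2$ after the substitution.

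Both sequences of dimensions are nondecreasing, because multiplication by ${\rm tr}\,K_1$ is injective. For a nondecreasing sequence $a_n\geq0$, the relation $\sum a_nt^n\sim c(1-t)^{-m-1}$ implies $a_n\sim cn^m/m!$ [28, XIII.5]. ∎

### 6.2. Proof of Theorem 2

Fix a compact set $\Omega\subset\mathcal P$ whose interior contains the support of $a$. Every compact set lies in such an $\Omega$. Constants below may depend on $\Omega$, $a$ and $s$, and $q<1$ may change from line to line.

*Overlaps.* For $\varphi,\eta,\varphi',\eta'\in\mathcal H$, the definition of $J$ gives
$$\big\langle J_V(|\varphi\rangle\langle\eta|)\,\big|\,J_{V'}(|\varphi'\rangle\langle\eta'|)\big\rangle=\big\langle\varphi\,\big|\,T^n_{V,V'}\big(\rho_V^{-1/2}|\eta\rangle\langle\eta'|\rho_{V'}^{-1/2}\big)\varphi'\big\rangle .\tag{11}$$
Insert Lemma 2 into (5) and (11). For each of the three families, and for some $\delta>0$,
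$$E_{V_B}^*E_{V_{B'}}=\lambda(B,B')^n\big(1+O(|B|+|B'|)\big)+O(q^n),\qquad V\in\Omega,\quad |B|,|B'|<\delta .\tag{12}$$
In particular $E_V^*E_V\approx1$. Decrease $\delta$ so that $\{|B|<\delta\}$ is a chart, and so that $|\lambda(B,0)|\le e^{-|B|^2/4}$ on it, which is possible by (4).

The image of this chart contains a ball around $[V]$ of radius independent of $V\in\Omega$. For $V'\in\Omega$ outside that image, Lemma 1 therefore gives
$$\|E_{V'}^*E_V\|=O(q^n).\tag{13}$$

*Proof of (i).* By (3), (12) and (13), for $V\in\Omega$,
$$n^m\int_\Omega\|E_{V'}^*E_V\|\,d\mu(V')\le Cn^m\int e^{-n|B|^2/4}dB+O(n^mq^n)\le C' .$$
Choose a measurable section over $\Omega$. On the space of vector valued functions $L^2(\Omega,n^m\mu)$, define $S_E\xi=n^m\int_\Omega E_V\xi(V)\,d\mu$. The operator $S_E^*S_E$ has kernel $E_V^*E_{V'}$, so Schur's test gives $\|S_E\|^2\le C'$. The same holds for $E'$. Since ${\rm Op}_n(a)=S_{E'}\,a\,S_E^*$, with $a$ acting by multiplication, (i) follows.

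*Proof of (ii).* For $V\in\Omega$,
$${\rm Op}_n(a)E_V=n^m\int E'_{V'}\,a(V')\,E_{V'}^*E_V\,d\mu(V').$$
By (13), the part outside the chart at $V$ is $O(n^mq^n)$. Inside the chart we may use the representatives $V'=V_{z/\sqrt n}$, with $z\in\mathcal T_V\cong\mathbb C^m$. Write $E_z$ and $E'_z$ for the corresponding maps. By (12), the region $|z|>L$ contributes at most
$$C\int_{|z|>L}e^{-|z|^2/4}dz+O(n^mq^n).\tag{14}$$
For $|z|,|z'|\le L$, equations (4) and (12) give, uniformly,
$$E_z^*E_{z'}\to\langle z|z'\rangle\,1,\qquad E_z'^*E'_{z'}\to\langle z|z'\rangle\,1 ,\tag{15}$$
where $\langle z|z'\rangle=e^{(z,z')-|z|^2/2-|z'|^2/2}$ is the inner product of $m$-mode coherent states. By (3) and the uniform continuity of $a$, the region $|z|\le L$ contributes $I_na(V)+o(1)$, where
$$I_n=\pi^{-m}\int_{|z|\le L}E'_z\,\langle z|0\rangle\,dz .$$
Expanding the product and applying (15) once more gives
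$$(I_n-E'_0)^*(I_n-E'_0)\to\Big\|\pi^{-m}\!\int_{|z|\le L}|z\rangle\langle z|0\rangle\,dz-|0\rangle\Big\|^2\,1 .$$
By rotation invariance, the last integral is a multiple of the vacuum $|0\rangle$. The norm therefore equals $\pi^{-m}\int_{|z|>L}e^{-|z|^2}dz$. Together with (14), this proves (ii) on letting $n\to\infty$ and then $L\to\infty$.

*Proof of (iii).* On $\Omega$ the claim follows from (ii). For $V\notin\Omega$ we have $a(V)=0$, so we must show that ${\rm Op}_n(a)\Psi_V\approx0$.

The set $\mathcal V\setminus{\rm int}\,\Omega$ is compact and meets no orbit passing through ${\rm supp}\,a$. By Lemma 1, $\|T^n_{V',V}\|\le Cq^n$ for all $V$ in this set and all $V'\in{\rm supp}\,a$. The matrix entries of $J_{V'}^*\Psi_V$ have the form
$$\big\langle\varphi'\,\big|\,T^n_{V',V}\big(\rho_{V'}^{-1/2}|\eta'\rangle\langle\eta|\big)\,\rho_V^{1/2}\varphi\big\rangle ,$$
in which no inverse of $\rho_V$ occurs. They are therefore $O(q^n)$, uniformly in $V\notin\Omega$. Hence $\|{\rm Op}_n(a)\Psi_V\|_2=O(n^mq^n)$. ∎

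## 7. Conclusions

The identifiable quantum Markov chains of given dimensions have finite Fisher volume, equal up to normalisation to the degree of the variety of matrix invariants. The volume fixes the effective number of distinguishable chains and the whole trade-off between memory and fidelity. Its exact value is also what allows slowly mixing chains to be included without analysing them individually.

Our limits are taken with $D$ and $k$ fixed, and we give neither rates of convergence nor efficient circuits for the channels. Unlike Theorems 4 and 6, Theorem 5 is restricted to compact sets. A small subspace suffices to store the output of a slowly mixing chain, but it does not tell us how to continue that output. We do not know whether $F^{pr}_n(s,\mathcal P)\to s^m$.
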